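\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal error exponents for deep ReLU networks\\ and superpositions with arbitrarily many terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponent with which deep ReLU networks, with unrestricted real weights, approximate averages of arbitrarily many superpositions on $[0,1]^n$. Each term is a composition, of fixed depth and width, of uniformly H\"older functions of $d$ variables, and has smoothness $s$. The size needed for error $\epsilon$ is, in the worst case, $\epsilon^{-p+o(1)}$ with $p=\max\{d/(2s),\,n/(n-d+2s)\}$. The constant in the upper bound is polynomial in the dimension and the width, and is independent of the number of terms. For Kolmogorov--Arnold superpositions with Lipschitz inner and outer functions, under a bound on the summed products of their Lipschitz constants, we obtain $p=n/(n+1)$. The proof shows that a network can add up many nested table lookups at about the square root of the total size of the tables.
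\end{abstract}

\section{Introduction}

Hilbert's 13th problem asks whether functions of several variables can be assembled from functions of fewer variables. For continuous functions, the answer came in 1957 from Arnold \cite{arnold} and Kolmogorov \cite{kolmogorov}. Every continuous $f:[0,1]^n\to\R$ has the form
\begin{align}\label{eq:ka}
f(x_1,\ldots,x_n)=\sum_{j=1}^{m}\phi_j\Big(\sum_{i=1}^n\psi_{i,j}(x_i)\Big),
\end{align}
with $m=2n+1$ and continuous $\phi_j$ and $\psi_{i,j}$. These univariate functions are rough in general, and for this reason Girosi and Poggio doubted that the formula had any bearing on neural networks \cite{girosi}. Superpositions of \emph{regular} functions form smaller classes, and one may hope to approximate them without the curse of dimensionality.

Montanelli and Yang \cite{my} followed this route. They approximated each function in a constructive version of \eqref{eq:ka} by one of Yarotsky's very deep ReLU networks \cite{yarotsky}. Under an assumption on the outer functions, they reached error $\epsilon$ with size\footnote{As in \cite{my,yarotsky}, the \emph{size} $W$ of a network is its number of weights, connections may skip layers, and the weights are arbitrary real numbers. The depth is not restricted and may be comparable to $W$.} $\epsilon^{-[1+\log_2(n+1)]/2}$, up to logarithmic factors. They also pointed out that Lipschitz inner functions would lead to size $\OO(\epsilon^{-1})$. Lai and Shen later obtained size $\OO(\epsilon^{-1})$ when the outer function is Lipschitz \cite{laishen}, and Schmidt-Hieber transferred the regularity of $f$ to the outer function by giving up the continuity of the inner one \cite{sh21}. Deeper compositions of functions of few variables are treated in \cite{poggio,sh20,nagler}. In these works, each constituent function has its own subnetwork, so the size grows at least linearly with the number of terms.

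A second way around the curse of dimensionality is averaging. By the sampling argument used by Barron \cite{barron}, an average of any number of bounded terms can be replaced by about $\epsilon^{-2}$ of them. Sharper exponents are known for shallow networks, but they tend to $2$ as $n\to\infty$ \cite{siegelzonoid}. On classical smoothness classes, very deep networks halve the usual exponents \cite{yarotsky,yz,lu,siegel}. They store many coefficients in one weight, and decode only the few that matter at the given point \cite{bmm}. This does not apply to an average, in which every term matters at every point. Ma and Yang recently left the question open even for spectral Barron functions, whose terms are sinusoids \cite{mayang}.

In this paper, we combine composition and averaging, and find the optimal exponent. We consider averages of arbitrarily many compositions, of fixed depth, of uniformly H\"older functions of $d$ variables. All the functions may change from one term to the next. If the terms have smoothness $s$, the worst-case size is $\epsilon^{-p+o(1)}$, where
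\begin{align}\label{eq:p}
p=\max\Big\{\frac{d}{2s},\ \frac{n}{n-d+2s}\Big\}.
\end{align}
The constant in the upper bound is polynomial in $n$ and in the width of the terms. When $s\le d/2$, we have $p=d/(2s)$, so any number of terms has the exponent of a single term. When $s>d/2$, we have $p<1$ in every dimension. In particular, the estimate $\OO(\epsilon^{-1})$ envisaged in \cite{my} for $2n+1$ Lipschitz terms holds for any number of them, provided their Lipschitz constants are normalized as in Corollary~\ref{cor:ka}.

The main difficulty is that the network may have far fewer units than there are terms. It cannot compute the inner sums in \eqref{eq:ka} one by one, yet it must apply a different outer function to each of them. We encode each function as a polynomial over a finite field, and use the fact that its value at a point is determined by its other values on any line through that point. This fact underlies random self-reducibility \cite{bf}, batch codes \cite{ikos}, and the tree evaluation algorithm of Cook and Mertz \cite{cookmertz}, whose recursion resembles ours. Here it turns a composition into a short product of sparse matrices. Many such products are then evaluated together by the Chinese remainder theorem, as in packed homomorphic encryption \cite{sv}.

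We define superpositions and discretize them in Section~\ref{sec:sup}, and we build networks that add them up in Section~\ref{sec:sum}. The main theorem is stated and proved in Section~\ref{sec:main}.

\section{Superpositions and table formulas}\label{sec:sup}

Let $\alpha>0$ and $r=\lceil\alpha\rceil-1$. We call $\phi:[0,1]^d\to[0,1]$ \emph{$(\nu,\alpha)$-H\"older} if its partial derivatives of orders $1,\ldots,r$ are bounded by $\nu$, and
\begin{align*}
|\partial^\gamma\phi(u)-\partial^\gamma\phi(u')|\le\nu\|u-u'\|_\infty^{\alpha-r},\qquad|\gamma|=r.
\end{align*}
A matrix is \emph{stochastic} if its entries are nonnegative and each row sums to one.

Fix integers $1\le d\le n\le k$ and $D\ge1$, and scalars $\nu\ge1$ and $\alpha_1,\ldots,\alpha_D>0$. A \emph{superposition} with $D$ levels and width $k$ is a function $g(x)=y_{D,1}$ on $[0,1]^n$, where $y_0=x$ and
\begin{align*}
y_{l,i}=\phi_{l,i}(A_{l,i}\,y_{l-1}),\qquad1\le l\le D,\quad1\le i\le k.
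\end{align*}
Here $\phi_{l,i}$ is any $(\nu,\alpha_l)$-H\"older function and $A_{l,i}$ is any stochastic matrix with $d$ rows. Matrices that select coordinates give hierarchical compositions, as in \cite{poggio,sh20}. The case $d=1$, $D=2$ contains the terms of \eqref{eq:ka}, once normalized. Following \cite{sh20}, we define the \emph{smoothness} by
\begin{align}\label{eq:s}
s=\min_{1\le l\le D}\ \alpha_l\prod_{j>l}\min\{\alpha_j,1\}.
\end{align}
The class we study is the uniform closure
\begin{align*}
\Sc=\overline{\Big\{\sum_{j=1}^mc_jg_j:\ m\ge1,\ g_j\text{ superpositions},\ \sum_{j=1}^m|c_j|\le1\Big\}}.
\end{align*}
Unless stated otherwise, $C$ denotes constants that depend only on $d$, $D$, $\nu$, the $\alpha_l$, and a small parameter $\eta>0$. They do not depend on $n$ or $k$.

We also need a discrete counterpart. A \emph{table formula} with \emph{table size} $N=2^\kappa$ is a rooted tree that computes a bit from input bits $z_1,z_2,\ldots$. Each leaf is an input bit or a constant bit. Every other node is a NOT gate, an AND gate with two children, or a \emph{table gate}. A table gate has between $1$ and $\kappa$ children, whose values form its \emph{address}, and it applies an arbitrary Boolean function to them. The \emph{size} of the formula is its number of nodes, and its \emph{nesting depth} is the largest number of table gates on a path from the root to a leaf. Its \emph{shape} is what remains when we forget the constants and the contents of the tables.

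\begin{proposition}[Discretization of a superposition]\label{prop:disc}
Let $\ell\ge0$ and $J\ge1$ be integers with $J\ge\max\{1,s\}\ell$, and let $X=\{0,2^{-J},\ldots,1-2^{-J}\}$. Every superposition $g$ has the following properties.
\begin{enumerate}
\item[(i)] We have $|g(x)-g(x')|\le C\|x-x'\|_\infty^{\min\{s,1\}}$. Moreover, $|g-P_\ell g|\le C2^{-s\ell}$ for a function $P_\ell g$ which, on each dyadic cube of side $2^{-\ell}$, is a polynomial of degree less than $s$ with coefficients bounded by $C$.
\item[(ii)] There is $R_\ell g:X^n\to X$ with $|g-R_\ell g|\le C2^{-s\ell}$ on $X^n$. Each binary digit of $R_\ell g(x)$ is computed from the digits of $x$ by a table formula of size at most $(2kJ)^C$, nesting depth at most $D$, and table size $2^{d\ell}$. The shapes of these formulas do not depend on $g$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lowering an exponent $\alpha_l$ changes $\nu$ by a constant factor at most. If some $\alpha_l\le1$, we replace every $\alpha_l$ by $\min\{\alpha_l,1\}$, and then $s=\prod_l\alpha_l$. Otherwise, we replace every $\alpha_l$ by $s=\min_l\alpha_l>1$.

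Stochastic matrices do not increase the maximum norm. In the first case, $g$ is therefore $(C,s)$-H\"older. In the second case, the chain rule shows, level by level, that the partial derivatives of $g$ of order less than $s$ are bounded by $C$. It also shows that $t\mapsto g(x+tv)$ is $(C,s)$-H\"older whenever $\|v\|_\infty=1$. Taylor's formula on each cube gives (i).

For (ii), we replace each $\phi_{l,i}$ by its Taylor polynomial of degree $\lceil\alpha_l\rceil-1$ on each of the $2^{d\ell}$ dyadic cubes of $[0,1]^d$. We round the Taylor coefficients and the matrix entries to $J+\lceil\log_2k\rceil$ binary places, and we round every argument and every value of these functions to a nearest point of $X$. The largest error $E_l$ at level $l$ satisfies $E_0=0$ and
\begin{align*}
E_l\le C(E_{l-1}+2^{-J})^{\min\{\alpha_l,1\}}+C2^{-\alpha_l\ell}+C2^{-J}.
\end{align*}
In both cases, this yields $E_D\le C2^{-s\ell}$.

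Each digit of a Taylor coefficient is a table gate, addressed by the leading $\ell$ digits of the $d$ arguments (or a constant, if $\ell=0$). The digits of the matrix entries are constants. The rest of a level consists of a bounded number of rounds of multiplications, comparisons, and sums of at most $Ck$ numbers, all with $\OO(J+\log k)$ digits. These operations have Boolean circuits of logarithmic depth, hence formulas of polynomial size \cite[Ch.~3]{wegener}. Substituting the $D$ levels into one another gives the required formulas.
\end{proof}

\section{Summation of table formulas by very deep ReLU networks}\label{sec:sum}

Let $\sigma(y)=\max\{y,0\}$. ReLU networks simulate Boolean circuits exactly, with a constant factor in size, by means of $1-z$ and $\sigma(z+z'-1)$. We shall use three other standard constructions.

\emph{Switching.} If $z\in\{0,1\}$ and $0\le y\le M$, then $zy=\sigma(y+Mz-M)$.

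\emph{Selection.} A network of size $\OO(2^\kappa)$ maps $\kappa$ address bits to one of $2^\kappa$ prescribed real numbers. It computes the indicators of all addresses by a binary tree of AND gates.

\emph{Bit extraction} \cite{bmm}. Let $0<\delta\le1/2$, and suppose that $y$ is within $1/2-\delta$ of an integer in $[0,2^\mu)$. The leading digit of that integer is $\sigma(u+1/2)-\sigma(u-1/2)$, where $u=(y-2^{\mu-1}+1/2)/(2\delta)$. Subtracting its contribution and repeating, we obtain all the digits with size $\OO(\mu)$.

Our intermediate model is the algebraic \emph{branching program}. This is a directed acyclic graph with input vertices, which have no incoming edges, and output vertices, which have no outgoing edges. Each edge is labeled by a bit $z_i$ or by a constant in $\Z[1/2]$. The value of a vertex other than an input is the sum, over its incoming edges, of the label times the value of the tail. For each $z$, the program thus computes a matrix. With one input and one output, it computes a number $\Gamma(z)$. Its \emph{length} is that of its longest path, and its \emph{shape} is what remains when we forget the values of the constants.

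We first show that many short programs of the same shape can share one copy of their graph.

\begin{proposition}[Summation of branching programs]\label{prop:crt}
Let $\Gamma_1,\ldots,\Gamma_B$ be branching programs of the same shape, with $S$ edges and length $r\ge1$. Suppose that $\Gamma_b(z)\in\{0,\ldots,H\}$ for all $b$ and $z$, where $H\ge1$. Then $\sum_b\Gamma_b(z)$ is computed exactly by a ReLU network of size
\begin{align*}
\OO\big(S+rB\log(2SBH)\big),
\end{align*}
whose architecture depends only on the shape, $B$ and $H$.
\end{proposition}

\begin{proof}
Choose $\mu$ with $BH<2^\mu\le2BH$. Let $Q_1,\ldots,Q_B$ be the first $B$ primes larger than $4^{\mu+1}$, and let $Q$ be their product. By Chebyshev's bound, $\log Q=\OO(B\log(2BH))$.

Since $Q_b$ is odd, reduction modulo $Q_b$ is a ring homomorphism on $\Z[1/2]$. On each edge that carries a constant, we put the integer in $[0,Q)$ that agrees modulo $Q_b$ with the constant of $\Gamma_b$, for every $b$. The resulting program computes an integer $V(z)$ with
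\begin{align*}
V(z)\equiv\Gamma_b(z)\pmod{Q_b},\qquad1\le b\le B.
\end{align*}
All its intermediate values lie in $[0,(SQ)^r]$. Constants become weights and bits become switches, so a network of size $\OO(S)$ computes $V$.

Let $u_b=\lfloor Q_b/2^\mu\rfloor$ and $\lambda=\sum_b2^\mu u_b/Q_b\le B$. Then
\begin{align*}
\lambda V=2^\mu\sum_bu_b\frac{V-\Gamma_b}{Q_b}+\sum_b\frac{2^\mu u_b}{Q_b}\,\Gamma_b.
\end{align*}
The first term is an integer multiple of $2^\mu$. The second is within $1/4$ of $\sum_b\Gamma_b$, because $|1-2^\mu u_b/Q_b|\le2^{-\mu-2}$ and $\sum_b\Gamma_b<2^\mu$. Hence the last $\mu$ digits of the integer nearest to $\lambda V$ are those of $\sum_b\Gamma_b$. This integer is nonnegative and has $\OO(rB\log(2SBH))$ digits, and we extract them all.
\end{proof}

The next proposition is the central step. A program that reads a table in the obvious way keeps one vertex for each value of the address. It must hold the first digits of that address while it computes the others from further tables, so the numbers of vertices multiply. We show that about $N$ vertices per layer suffice, and that the program can still be short.

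\begin{proposition}[Linearization of nested tables]\label{prop:lin}
Let $t\ge1$ be an integer. A table formula of size $K$, nesting depth at most $D$ and table size $N$ is computed by a branching program of length at most $\Lambda$ with at most $\Lambda N$ edges, where
\begin{align*}
\Lambda=C(t,D)\,KN^{D/t}.
\end{align*}
The shape of the program depends only on the shape of the formula, $N$ and $t$.
\end{proposition}

\begin{proof}
After multiplying $N$ by at most $2^t$, we may write $N=2^\kappa=h^t$ with $h$ a power of two. Unused address bits are set to zero. Let $q$ be the least power of two with $q\ge2th$. Then $q\le4tN^{1/t}$ and $q^t\le(4t)^tN$.

We work with matrices acting on real functions on $\F_q^t$, and we write $I$ for the identity. A program for such a matrix has \emph{cost} $c$ if it has length at most $c$ and at most $cq^t$ edges. The matrices $z_iI$, permutation matrices, and diagonal matrices with entries in $\Z[1/2]$ have cost $1$. Costs add under products and sums of matrices, by series and parallel composition.

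For each node of the formula, with value $w(z)$, we construct a program for the scalar matrix $w(z)I$. Leaves have cost $1$. A NOT gate adds $2$ to the cost, and an AND gate adds the costs of its children.

Consider a table gate $T$ with address bits $a_i$, and suppose that $a_iI$ has cost $c_i\ge1$. Let $E\subset\F_q$ be an $\F_2$-subspace with $h$ elements, and let $e_1,\ldots,e_\kappa$ be an $\F_2$-basis of $E^t$. We identify the address with $a=\sum_ia_ie_i$. By interpolation, there is a polynomial $P$ over $\F_q$, of degree less than $h$ in each of its $t$ variables, that equals $T$ on $E^t$.

For every $v\in\F_q^t$, the polynomial $\lambda\mapsto P(a+\lambda v)$ has degree at most $t(h-1)\le q-2$, so its values sum to zero over $\F_q$. In characteristic two, this reads
\begin{align*}
T(a)=\sum_{\lambda\ne0}P(a+\lambda v).
\end{align*}
Let $\chi:\F_q\to\{\pm1\}$ be an additive character with $\chi(1)=-1$, and put $\theta=\chi\circ P$. Then
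\begin{align}\label{eq:line}
\prod_{\lambda\ne0}\theta(a+\lambda v)=(-1)^{T(a)}\qquad\text{for every }v\in\F_q^t.
\end{align}

Define diagonal matrices $\Theta_\lambda$ and permutation matrices $U_b$ by
\begin{align*}
(\Theta_\lambda u)(v)=\theta(\lambda v)u(v),\qquad(U_bu)(v)=u(v+b).
\end{align*}
Since $b+b=0$, the matrix $U_{a/\lambda}\Theta_\lambda U_{a/\lambda}$ is diagonal, with entry $\theta(a+\lambda v)$ at $v$. Equation~\eqref{eq:line} therefore gives
\begin{align}\label{eq:key}
T(a)I=\frac12I-\frac12\prod_{\lambda\ne0}U_{a/\lambda}\Theta_\lambda U_{a/\lambda}.
\end{align}
The address enters only through the translations, and these are products
\begin{align*}
U_{a/\lambda}=\prod_i\big[I+(a_iI)(U_{e_i/\lambda}-I)\big]
\end{align*}
over the children of the gate. Hence $T(a)I$ has cost at most
\begin{align*}
2+(q-1)\Big(1+2\sum_i(c_i+3)\Big)\le9q\sum_ic_i.
\end{align*}
The contents of the table affect only the constants in the $\Theta_\lambda$.

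By induction, the root has cost at most $2K(9q)^D$. We conclude by keeping one input and the output with the same index.
\end{proof}

These two propositions will suffice when there are at least $N$ terms. With fewer terms, we can afford to compute every address, but not to decode every table separately. The next result is a form of mass production in the sense of Uhlig \cite{uhlig}. Its proof uses Behrend's construction of sets without arithmetic progressions \cite{behrend}.

\begin{proposition}[Simultaneous lookups]\label{prop:few}
Let $\eta>0$, $K\ge1$ and $m\le N=2^\kappa$. Let $T_1,\ldots,T_m:\{0,1\}^\kappa\to\{0,1\}$, and let $\mathcal A$ be a set of at most $2^K$ tuples of addresses. There is a ReLU network of size at most $C(\eta)KN^\eta\sqrt{mN}$ that maps each $(a_1,\ldots,a_m)\in\mathcal A$ to $(T_1(a_1),\ldots,T_m(a_m))$. Its architecture depends only on $m$, $N$, $K$ and $\eta$.
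\end{proposition}

\begin{proof}
Fix an integer $t>2/\eta$; implied constants may depend on $t$. Let $h$ be the least power of two for which $B=h^t\ge4\sqrt{mN}$. Then $4m\le B=\OO(\sqrt{mN})$. If $B>N$, we pad the addresses with zeros. We split each address as $a=(a',b)$, where $b\in\{0,\ldots,h-1\}^t$ and $a'$ takes $\max\{N/B,1\}$ values. Put
\begin{align*}
e(b)=\sum_{i=1}^tb_i(2h)^{i-1}+\|b\|_2^2\,(2h)^t=\OO(B^{1+2/t}).
\end{align*}
If $e(b)+e(b')=2e(c)$, comparing digits in base $2h$ gives $b+b'=2c$ and $\|b\|_2^2+\|b'\|_2^2=2\|c\|_2^2$. It follows that $b=b'=c$.

Let $Z$ be the least power of two larger than $m$. We store the numbers
\begin{align*}
V_j(a')=\sum_bT_j(a',b)\,Z^{e(b)}
\end{align*}
as weights. Given the addresses $a_j=(a_j',b_j)$, selecting all the $V_j(a_j')$ takes size $\OO(\sqrt{mN})$. We compute the digits of $e(b_j)$ by a Boolean circuit, multiply by $Z^{e(b_j)}$ using one switch per digit, and form
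\begin{align*}
U=\sum_{j=1}^mZ^{e(b_j)}V_j(a_j').
\end{align*}
Each $j$ contributes at most $1$ to each position in base $Z$, so there are no carries. The digit of $U$ in position $2e(c)$ is therefore $\sum_{j:\,b_j=c}T_j(a_j)$. We extract all the digits of $U$ with size $\OO(B^{1+2/t}\log Z)$.

It remains to hand the digit with index $c=b_j$ to request $j$. We sort the $B$ digits and the $m$ requests together by index, with digits first in case of a tie. We sweep through the list, giving each request the last digit seen, and sort back into the original order. With Batcher's sorting network \cite{batcher}, this is a Boolean circuit of size $B\log^{\OO(1)}B$. The network so far has size $\OO(N^{2/t}\sqrt{mN}\log^{\OO(1)}(2N))$, and request $j$ receives $T_j(a_j)$ whenever $b_j$ differs from all the other $b_{j'}$.

To handle coincidences, we add to each $b_j$, bitwise modulo $2$, an independent uniformly random string, and we reindex $T_j$ accordingly. For a fixed tuple, request $j$ then fails with probability at most $m/B\le1/4$. The majority of $u$ independent copies fails with probability at most $\exp(-u/8)$, by Hoeffding's inequality. For some $u=\OO(K+\log m)$, this is less than $1/(m2^K)$. Some choice of the strings then works for every $j$ and every tuple in $\mathcal A$, and we store it in the weights.
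\end{proof}

\begin{theorem}[Summation of table formulas by very deep ReLU networks]\label{thm:sum}
Let $\eta>0$, and let $G_1,\ldots,G_m$ be table formulas of the same shape, with size $K$, nesting depth at most $D$ and table size $N$. Then $\sum_jG_j(z)$ is computed exactly, for all Boolean inputs $z$, by a ReLU network of size
\begin{align*}
W\le C(D,\eta)\,K^2N^\eta\sqrt{mN}\,\log(2m).
\end{align*}
Its architecture does not depend on the constants or on the contents of the tables.
\end{theorem}

\begin{proof}
Suppose first that $m\ge N$. We apply Proposition~\ref{prop:lin} with $t=\lceil D/\eta\rceil$, so that $\Lambda\le CKN^\eta$. Let $B=\lceil\sqrt{mN}\rceil$ and $H=\lceil m/B\rceil\le2\sqrt{m/N}$. We append an edge with constant $1$ to each program, and add copies with constant $0$ until there are $BH$ programs. We split them into $B$ groups of $H$, and join each group in parallel. This gives $B$ programs of the same shape, with values in $\{0,\ldots,H\}$, length $\OO(\Lambda)$, and $\OO(H\Lambda N)=\OO(\Lambda\sqrt{mN})$ edges. Proposition~\ref{prop:crt} adds them with size $\OO(\Lambda\sqrt{mN}\log(2m\Lambda))$, and $\log(2m\Lambda)\le CK\log(2m)$.

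If $m<N$, we evaluate the $m$ formulas together, one node at a time. A leaf, a NOT gate or an AND gate takes size $\OO(m)$. At a table gate, we use Proposition~\ref{prop:few}. The shape involves at most $K$ input bits, so at most $2^K$ tuples of addresses can occur there.
\end{proof}

\section{Main theorem}\label{sec:main}

We now return to the class $\Sc$. The upper bound combines Theorem~\ref{thm:sum} with multilevel sampling \cite{heinrich,giles}, which uses many terms at low resolution and few terms at high resolution. The change of regime at $d=2s$ is the one known from the entropy of convex hulls \cite{ckp}.

\begin{theorem}[Approximation of superpositions with arbitrarily many terms]\label{thm:main}
Let $\Sc$ be as in Section~\ref{sec:sup}, let $s$ and $p$ be given by Equations~\eqref{eq:s} and \eqref{eq:p}, and let $\eta>0$.
\begin{enumerate}
\item[(i)] For every $0<\epsilon<1$ and every $f\in\Sc$, there is a ReLU network $\tilde f$ of size
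\begin{align*}
W\le Ck^C\epsilon^{-p-\eta}
\end{align*}
such that $\|f-\tilde f\|_{L^\infty([0,1]^n)}\le\epsilon$. The architecture does not depend on $f$, and $C$ depends only on $d$, $D$, $\nu$, $\alpha_1,\ldots,\alpha_D$ and $\eta$.
\item[(ii)] Fix all the parameters, including $n$. For every sufficiently small $\epsilon$, there is $f\in\Sc$ such that every ReLU network with $\|f-\tilde f\|_{L^2([0,1]^n)}\le\epsilon$, whatever its architecture, has size $W\ge\epsilon^{-p+\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
It suffices to reach error $C\epsilon$. Let
\begin{align*}
\ell_0=\Big\lfloor\frac{2\log_2\epsilon^{-1}}{n-d+2s}\Big\rfloor,\qquad
\ell_1=\Big\lceil\frac{\log_2\epsilon^{-1}}{s}\Big\rceil,\qquad
J=\lceil\max\{1,s\}\ell_1\rceil,
\end{align*}
so that $\ell_0\le\ell_1\le J$. We first approximate $f$ on the grid $X^n$ of Proposition~\ref{prop:disc}.

Up to an error $\epsilon$, we may write $f=\E[\xi g]$, where the sign $\xi$ and the superposition $g$ are random and take finitely many values. Put
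\begin{align*}
\Delta_{\ell_0}g=R_{\ell_0}g-P_{\ell_0}g,\qquad\Delta_\ell g=R_\ell g-R_{\ell-1}g\quad(\ell_0<\ell\le\ell_1).
\end{align*}
On $X^n$, we have $|\Delta_\ell g|\le C2^{-s\ell}$ and
\begin{align*}
\Big|f-\E[\xi P_{\ell_0}g]-\sum_{\ell=\ell_0}^{\ell_1}\E[\xi\Delta_\ell g]\Big|\le C\epsilon.
\end{align*}
We replace each $\E[\xi\Delta_\ell g]$ by the mean of
\begin{align*}
m_\ell=\big\lceil CnJ^3\,4^{-s\ell}\epsilon^{-2}\big\rceil
\end{align*}
independent samples. By Hoeffding's inequality and a union bound over the $2^{nJ}$ grid points, some choice of samples has error at most $\epsilon/(J+1)$ on all of $X^n$. The total sampling error is then at most $\epsilon$.

We collect all the terms that involve $P_{\ell_0}$ into one function $P$. It is a piecewise polynomial of degree less than $s$ on $2^{n\ell_0}$ cubes, with coefficients bounded by $C$. We round its at most $(n+1)^s$ coefficients per cube to $\OO(J+\log n)$ digits. Each digit is a single lookup, to which we apply Theorem~\ref{thm:sum} with $m=1$ and $N=2^{n\ell_0}$. Here
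\begin{align}\label{eq:coarse}
\sqrt{mN}=2^{n\ell_0/2}\le\epsilon^{-n/(n-d+2s)}\le\epsilon^{-p}.
\end{align}
A Boolean circuit of size $(2nJ)^C$ then evaluates $P$ to accuracy $\epsilon$.

What remains at level $\ell$ is one or two signed sums of $m_\ell$ functions of the form $R_\ell g$ or $R_{\ell-1}g$. We split each of them by binary digit and by sign, using an AND with a constant to keep the terms of one sign. This gives $\OO(J)$ sums to which Theorem~\ref{thm:sum} applies, with $m=m_\ell$ and $N=2^{d\ell}$. Since $4^{-s\ell}\epsilon^{-2}\ge4^{-s}$,
\begin{align}\label{eq:fine}
\sqrt{mN}\le C\sqrt{nJ^3}\;2^{(d/2-s)\ell}\epsilon^{-1}\le C\sqrt{nJ^3}\;\epsilon^{-p}.
\end{align}
Indeed, if $d\ge2s$, then $2^{(d/2-s)\ell}\epsilon^{-1}$ is largest at $\ell_1$, where it is at most $C\epsilon^{-d/(2s)}$. If $d<2s$, it is largest at $\ell_0$, where it is at most $C\epsilon^{-n/(n-d+2s)}$.

We have used Theorem~\ref{thm:sum} at most $(2kJ)^C$ times, each time with $K\le(2kJ)^C$ and $N\le C\epsilon^{-2p}$. Also $p\le\max\{1,d/(2s)\}$ and $J\le C\log(2/\epsilon)$. Taking the parameter of that theorem small enough in terms of $\eta$, $d$ and $s$, we obtain from \eqref{eq:coarse} and \eqref{eq:fine} a network $F$ of size $Ck^C\epsilon^{-p-\eta}$. It maps the digits of each $x\in X^n$ to $f(x)$, with error $C\epsilon$.

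We pass from the grid to the cube with $2n+1$ shifts, as in Kolmogorov's proof, followed by a median, as in \cite{lu,siegel}. For $x\in[0,1]^n$, let
\begin{align*}
y_{i,j}=(2^J-1)x_i+\frac{j}{2n+1},\qquad-n\le j\le n,
\end{align*}
and let $\delta=1/(4n+2)$. For each $i$, at most one $y_{i,j}$ lies at distance less than $\delta$ from $\Z+1/2$. For at least $n+1$ values of $j$, bit extraction therefore succeeds in all $n$ coordinates. It then returns the digits of a point of $X^n$ within $2^{1-J}$ of $x$. By Proposition~\ref{prop:disc}(i), a copy of $F$ applied to these digits returns $f(x)$ with error $C\epsilon$. The median of the $2n+1$ outputs has the same accuracy, and it is computed by $\OO(n^2)$ minima and maxima.
\end{proof}

\begin{proof}[Proof of (ii)]
In this part, the constants $c,C>0$ may depend on $n$. We prove the bound with exponent $n/(n-d+2s)$. The same argument for functions of the first $d$ variables gives the exponent $d/(2s)$.

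We first exhibit oscillating elements of $\Sc$. Let $M\ge1$, let $A$ be a stochastic $d\times n$ matrix, and let $\phi:[0,1]^d\to[0,1]$ satisfy $|\partial^\gamma\phi|\le M^{|\gamma|}$ for all $\gamma$. Choose a level $l$ that attains the minimum in \eqref{eq:s}. The levels before $l$ copy $x$. Level $l$ computes $\rho\,\phi(Ax)$ with $\rho=M^{-\alpha_l}/(2d)$, which makes $\rho\phi$ a $(1,\alpha_l)$-H\"older function. A later level $j$ copies its argument if $\alpha_j\ge1$. Otherwise, it applies the $(1,\alpha_j)$-H\"older function $u\mapsto\rho^{\alpha_j-1}\min\{u,\rho\}$, which changes the current amplitude $\rho$ into $\rho^{\alpha_j}$. The final amplitude is at least $cM^{-s}$. Since $\Sc$ is convex and symmetric,
\begin{align}\label{eq:atom}
cM^{-s}\phi(Ax)\in\Sc.
\end{align}
Writing $\phi=(1+\phi)/2-(1-\phi)/2$ extends this to $\phi$ with values in $[-1,1]$.

Now let $M\ge2$ be an integer and $\Omega\ge1$ a constant to be fixed. For
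\begin{align*}
\omega\in\{M,\ldots,2M-1\}\times\{0,\ldots,M-1\}^{d-1},\qquad a=(a_{d+1},\ldots,a_n)\in\{0,\ldots,M-1\}^{n-d},
\end{align*}
we choose signs $\xi_{a,\omega}$, which are $M^n$ in number. We define
\begin{align*}
\phi_a(u)=\sum_\omega\xi_{a,\omega}\cos(\Omega\,\omega\cdot u),\qquad
f_\xi(x)=\sum_a\phi_a\Big(x_1+\sum_{i>d}\frac{a_i}{M}x_i,\ x_2,\ldots,x_d\Big).
\end{align*}
By Bernstein's inequality, the supremum of $|\phi_a|$ over $\R^d$ is at most twice its maximum over a grid of $CM^d$ points. Hoeffding's inequality then shows that, for at least half of the sign vectors $\xi$, all the $\phi_a$ are bounded by $C(M^d\log M)^{1/2}$. We call these vectors good.

The first argument of $\phi_a$ is a convex combination of the $x_i$ times a factor in $[1,n]$. For good $\xi$, Bernstein's inequality bounds the derivatives of $\phi_a$, so \eqref{eq:atom} applies to each normalized term, with $2n\Omega M$ in place of $M$. Averaging over $a$, we get
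\begin{align*}
\tau f_\xi\in\Sc,\qquad\tau=cM^{-s}M^{-(n-d)}(M^d\log M)^{-1/2}.
\end{align*}

The frequencies of $f_\xi$ are $\pm\Omega(\omega,\omega_1a/M)$, and they are $\Omega$-separated. Take a smooth probability density supported in the cube. Its Fourier transform decays rapidly. Hence, if $\Omega$ is large enough in terms of $n$, the off-diagonal entries in each row of the Gram matrix of the corresponding exponentials have absolute sum at most $1/2$. Since the density is bounded, it follows that $\|f_\xi-f_{\xi'}\|_{L^2}^2$ is at least $c$ times the Hamming distance between $\xi$ and $\xi'$.

A Hamming ball of radius $M^n/4$ contains at most a fraction $\exp(-M^n/8)$ of the sign vectors. Choosing good vectors greedily, we find $\frac12\exp(M^n/8)$ or more elements of $\Sc$ whose mutual distances in $L^2$ are at least
\begin{align}\label{eq:sep}
c\tau M^{n/2}=cM^{-(n-d+2s)/2}(\log M)^{-1/2}.
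\end{align}
Let $M$ be the largest integer for which this exceeds $3\epsilon$.

Suppose that each of these functions is within $\epsilon$ of a network of size at most $W$. We clip the outputs to $[-1,1]$, which takes $\OO(1)$ weights and does not increase the errors. The networks are then $\epsilon$-separated in $L^2$, hence $\epsilon^2/2$-separated in $L^1$. There are $(W+n)^{\OO(W)}$ architectures, and each has pseudo-dimension $\OO(W^2)$ \cite[Thm.~8.7]{ab}. By Haussler's theorem \cite{haussler}, a class of $[0,1]$-valued functions of pseudo-dimension $V$ contains at most $e(V+1)(2e/\delta)^V$ functions that are $\delta$-separated in $L^1$ of a probability measure. Therefore
\begin{align*}
M^n\le CW^2\log(1/\epsilon).
\end{align*}
Together with \eqref{eq:sep}, this gives $W\ge c\,\epsilon^{-n/(n-d+2s)}\log^{-C}(1/\epsilon)$.
\end{proof}

We finally specialize the theorem to the form \eqref{eq:ka}. For $0<\alpha\le1$, we write $[\psi]_\alpha=\sup_{u\ne v}|\psi(u)-\psi(v)|/|u-v|^\alpha$.

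\begin{corollary}[Kolmogorov--Arnold superpositions with arbitrarily many terms]\label{cor:ka}
Let $0<\alpha,\beta\le1$ and $\eta>0$. Let $f$ have the form \eqref{eq:ka}, for any $m$, with $\psi_{i,j}:[0,1]\to\R$ and $\phi_j:\R\to\R$ such that
\begin{align}\label{eq:norm}
\sum_{j=1}^m[\phi_j]_\beta\Big(\sum_{i=1}^n[\psi_{i,j}]_\alpha\Big)^\beta\le1.
\end{align}
For every $0<\epsilon<1$, a ReLU network of size $W\le Cn^C\epsilon^{-p-\eta}$ approximates $f$ uniformly with error $\epsilon$, where $C=C(\alpha,\beta,\eta)$ and
\begin{align*}
p=\max\Big\{\frac1{2\alpha\beta},\ \frac{n}{n-1+2\alpha\beta}\Big\}.
\end{align*}
For each $n$, no smaller exponent holds uniformly over all such $f$.
\end{corollary}

\begin{proof}
We discard constant terms and absorb constant inner functions into the outer ones. We shift and scale each remaining $\psi_{i,j}$ to have minimum $0$ and seminorm $1$. The $j$th inner sum is then an affine image of a convex combination of these functions, with slope $\sum_i[\psi_{i,j}]_\alpha$. After normalizing $\phi_j$ in the same way, the $j$th term is a constant plus a superposition multiplied by the $j$th summand of \eqref{eq:norm}. So $f$ is a constant plus an element of $\Sc$, with $d=1$, $D=2$, $k=n$, $\nu=1$ and $s=\alpha\beta$. This proves the upper bound.

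For the lower bound, we repeat the proof of Theorem~\ref{thm:main}(ii) with $d=1$, $\Omega=2\pi$ and
\begin{align*}
f_\xi(x)=\sum_a\phi_a(x_1)\prod_{i\ge2}\cos(2\pi a_ix_i).
\end{align*}
The products of cosines are orthogonal, which gives the separation. After normalization, each term is a product $\prod_iu_i(x_i)$ with $|u_i|\le1$ and $[u_i]_\alpha\le CM^\alpha$. By the polarization identity
\begin{align*}
\prod_{i=1}^nu_i=\frac1{2^nn!}\sum_{\zeta\in\{\pm1\}^n}\Big(\prod_{i=1}^n\zeta_i\Big)\Big(\sum_{i=1}^n\zeta_iu_i\Big)^n,
\end{align*}
it has the form \eqref{eq:ka}, with outer functions that we take constant outside $[-n,n]$. The sum in \eqref{eq:norm} is then at most $CM^{\alpha\beta}$. This replaces \eqref{eq:atom}, and the rest of the proof is unchanged.
\end{proof}

Two cases relate to \cite{my}. The inner function used there has $\alpha=\log_{2n+2}2$. With $\beta=1$ and $n$ fixed, the corollary gives their exponent $[1+\log_2(n+1)]/2$, now for any number of terms and arbitrary inner functions satisfying \eqref{eq:norm}. For Lipschitz functions, it gives $n/(n+1)$. In that case, the same sampling with a separate very deep subnetwork for each term would only give $2n/(n+3)$, which tends to $2$.

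\section{Discussion}

Composition and averaging both lessen the curse of dimensionality. We have found the optimal exponent when an average of any length is taken over compositions with a fixed number of levels. The exponent never exceeds $\max\{1,d/(2s)\}$, and it depends on the number of levels only through $s$.

The theorem assumes that the inner and outer functions are regular, which Kolmogorov's theorem does not provide for a general continuous $f$. It also counts weights rather than bits. As in \cite{yarotsky}, the weights must be specified to high precision, and we make no claim that they can be found by training.

Some questions remain. The factor $\epsilon^{-\eta}$ comes from the length of the product in \eqref{eq:key} and from Behrend's construction, and we do not know whether a power of $\log(1/\epsilon)$ would suffice. Moreover, only the outermost sum may be arbitrarily long, since the width $k$ appears in the constant. It would be interesting to know whether the exponent $\max\{1,d/(2s)\}$ can still be reached when the sums at every level are arbitrarily long.

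\begin{thebibliography}{99}\small
\bibitem{ab} M. Anthony and P. L. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.
\bibitem{arnold} V. I. Arnold, On functions of three variables, Dokl. Akad. Nauk SSSR 114 (1957), 679--681.
\bibitem{barron} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993), 930--945.
\bibitem{bmm} P. L. Bartlett, V. Maiorov and R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Comput. 10 (1998), 2159--2173.
\bibitem{batcher} K. E. Batcher, Sorting networks and their applications, AFIPS Spring Joint Computer Conference, 1968.
\bibitem{bf} D. Beaver and J. Feigenbaum, Hiding instances in multioracle queries, STACS, 1990.
\bibitem{behrend} F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Natl. Acad. Sci. USA 32 (1946), 331--332.
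\bibitem{ckp} B. Carl, I. Kyrezi and A. Pajor, Metric entropy of convex hulls in Banach spaces, J. London Math. Soc. 60 (1999), 871--896.
\bibitem{cookmertz} J. Cook and I. Mertz, Tree evaluation is in space $O(\log n\cdot\log\log n)$, STOC, 2024.
\bibitem{giles} M. B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008), 607--617.
\bibitem{girosi} F. Girosi and T. Poggio, Representation properties of networks: Kolmogorov's theorem is irrelevant, Neural Comput. 1 (1989), 465--469.
\bibitem{haussler} D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995), 217--232.
\bibitem{heinrich} S. Heinrich, Multilevel Monte Carlo methods, Large-Scale Scientific Computing, Springer, 2001.
\bibitem{ikos} Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, Batch codes and their applications, STOC, 2004.
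\bibitem{kolmogorov} A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, Dokl. Akad. Nauk SSSR 114 (1957), 953--956.
\bibitem{laishen} M.-J. Lai and Z. Shen, The Kolmogorov superposition theorem can break the curse of dimensionality when approximating high dimensional functions, arXiv:2112.09963.
\bibitem{lu} J. Lu, Z. Shen, H. Yang and S. Zhang, Deep network approximation for smooth functions, SIAM J. Math. Anal. 53 (2021), 5465--5506.
\bibitem{mayang} S. Ma and Y. Yang, Minimax rates for learning spectral Barron functions by deep ReLU neural networks, arXiv:2609.39020.
\bibitem{my} H. Montanelli and H. Yang, Error bounds for deep ReLU networks using the Kolmogorov--Arnold superposition theorem, Neural Networks 129 (2020), 1--6.
\bibitem{nagler} T. Nagler and S. Langer, Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension, arXiv:2602.03539.
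\bibitem{poggio} T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda and Q. Liao, Why and when can deep---but not shallow---networks avoid the curse of dimensionality: a review, Int. J. Autom. Comput. 14 (2017), 503--519.
\bibitem{sh20} J. Schmidt-Hieber, Nonparametric regression using deep neural networks with ReLU activation function, Ann. Statist. 48 (2020), 1875--1897.
\bibitem{sh21} J. Schmidt-Hieber, The Kolmogorov--Arnold representation theorem revisited, Neural Networks 137 (2021), 119--126.
\bibitem{siegel} J. W. Siegel, Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces, J. Mach. Learn. Res. 24 (2023).
\bibitem{siegelzonoid} J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.
\bibitem{sv} N. P. Smart and F. Vercauteren, Fully homomorphic SIMD operations, Des. Codes Cryptogr. 71 (2014), 57--81.
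\bibitem{uhlig} D. Uhlig, On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements, Math. Notes 15 (1974), 558--562.
\bibitem{wegener} I. Wegener, \emph{The Complexity of Boolean Functions}, Wiley--Teubner, 1987.
\bibitem{yarotsky} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, COLT, 2018.
\bibitem{yz} D. Yarotsky and A. Zhevnerchuk, The phase diagram of approximation rates for deep neural networks, NeurIPS, 2020.
\end{thebibliography}

\end{document}
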